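# A Fundamental Lemma for Linear Parameter-Varying Systems with Unknown Dependence under Finite-Valued Random Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when one finite, noise-free trajectory determines a Linear Parameter-Varying (LPV) system of order $n$. The state is not measured, and the system matrices are arbitrary unknown functions of a scheduling window of known length. The input is random and binary, and the scheduling is an exogenous ergodic Markov process with $N$ possible windows. For every minimal system with no unreachable or unobservable zero mode in any window, we prove that a trajectory of length polynomial in $n$ singles out the system, with high probability, among all models of order at most $n$. The data then span the behaviour for every admissible scheduling trajectory. For independent uniform scheduling and fixed numbers of inputs and outputs, $\tilde O(Nn^3)$ samples suffice for a generic system, and $\tilde O(N^2n^4)$ samples suffice for all systems in the class at once. Both powers of $N$ are optimal. Without the condition on zero modes, the length can be exponential in $n$. The main tool is a sharp bound on the time for which a random product of invertible matrices can hide a state from the output.

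## I. Introduction

The Fundamental Lemma of Willems et al. [1] gives a guarantee before any measurement is taken. An input that is Persistently Exciting (PE) of high enough order produces data that span the finite-horizon behaviour of every controllable Linear Time-Invariant (LTI) system of a given order. These are also the only inputs that do so [2].

Verhoek, Tóth, Haesaert and Koch [3] asked for the corresponding result for LPV systems with dynamic meromorphic dependence [4]. Their theorem uses an orthogonality assumption, and their PE notion requires that only one kernel representation fits the recorded data. As they point out, checking this requires the dependency class. Later versions fix an affine class and impose rank conditions on measured outputs or states [5]–[7]. This leaves open which experiments succeed, and how long they must be, when the dependence is unknown, the state is hidden and the scheduling is not chosen by the experimenter.

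The difficulty is that a state may show itself only under particular scheduling patterns, of which there are exponentially many. The same growth appears in the data matrices of LPV subspace identification [8]. The closest earlier work is by Petreczky and Bako [9] on switched systems. Their finite experiment enumerates all switching words up to length $2n-1$ and needs inputs that undo each word. Their universal experiments are infinite and contain every word. For a *given* system, the existence of an observable scheduling sequence is treated in [10], and the length of the shortest controllable one in [11]. Results on generic experiments [12], [13] use that proper analytic sets have probability zero, which fails for finite-valued signals.

This paper treats noise-free data, a random binary input, and an independent ergodic Markov scheduling with finitely many windows. It makes three contributions.

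1. Let the system be minimal, with no unreachable or unobservable zero mode in any window. Then it is observable and reachable along most scheduling sequences of length $O(Hn^2\log n)$, where $H$ depends only on the scheduling process (Theorem 1). The bound is independent of the system matrices and is tight up to the logarithm.
2. We bound the length after which one trajectory determines the system among *all* models of no larger order, both for one system and for all systems at once (Theorem 2). No basis functions, stability or invertibility are needed.
3. For independent uniform scheduling, the dependence of both bounds on the number of windows is optimal up to logarithms, and the condition on zero modes cannot be dropped (Theorem 3).

Some of the ideas have known sources. The first result is a linear-algebraic counterpart of the hitting-time bound behind universal traversal sequences [14]. Its proof uses the slope argument of Harder and Narasimhan [15]; see [16] for a related use of submodularity on subspaces. The second result uses a majority argument in the spirit of [17] and a degree count in the spirit of [18].

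Section II states the problem and Section III introduces the setting. Section IV contains the main results, which Section V applies to particular dependency classes. Section VI concludes.

*Notation:* We write $\mathrm{col}(\cdot)$ for vertical stacking and $\mathrm{vec}(u)$ for the stacked samples of a finite signal. Probability and expectation are $\mathbf P$ and $\mathbf E$. The symbol $\tilde O$ hides powers of $\log(Nn)$.

## II. Problem statement

Consider the system
$$
\begin{aligned}
x(k+1)&=A(z(k))x(k)+B(z(k))u(k),\\
y(k)&=C(z(k))x(k)+D(z(k))u(k),
\end{aligned}\tag{1}
$$
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^{n_u}$, $y(k)\in\mathbb R^{n_y}$ and $n,n_u,n_y\ge1$. Here
$$z(k)=(p(k-r),\dots,p(k))$$
is the *window* of the scheduling signal $p(k)\in\mathbb P\subseteq\mathbb R^{n_p}$. Away from its poles, every state-space representation in [3] has this form after a shift of the time index of $p$. We assume that $r$ is known. The functions $A,B,C,D$ are not restricted to any dependency class.

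*Problem statement:* One trajectory $(\tilde u,\tilde p,\tilde y)$ of (1) is recorded from an unknown initial state, under an exogenous scheduling. How long must it be to determine the behaviour, including the behaviour for scheduling sequences that never occurred?

## III. LPV behaviours on a scheduling graph

### A. The scheduling process

Let $\mathcal E$ be a set of $N<\infty$ windows. Regard $e=(q_0,\dots,q_r)$ as an edge from $e^-=(q_0,\dots,q_{r-1})$ to $e^+=(q_1,\dots,q_r)$, and let $\mathcal V$ be the set of these vertices. The admissible scheduling trajectories are the *paths* of this graph, with repeated edges allowed. For $r=0$ there is one vertex with $N$ loops. Rate bounds are expressed by omitting edges.

**Assumption 1 (Random experiment).** The graph is strongly connected and aperiodic. The windows $\tilde z(1),\dots,\tilde z(T)$ form a random walk from an arbitrary vertex: each step is drawn from a fixed positive distribution on the edges leaving the current vertex. The inputs $\tilde u(k)$ are uniform on $\{-1,1\}^{n_u}$, and are independent of each other and of the walk.

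Let $\pi$ and $\mu$ be the stationary distributions on vertices and edges, and let $P$ be the transition matrix on vertices. Fix an integer $\rho\ge0$ with
$$P^\rho(v,v')\ge\tfrac12\pi(v')\quad\text{for all }v,v'\in\mathcal V,\tag{2}$$
and define
$$\alpha=\min_e\mu(e),\qquad H=(\rho+1)/\alpha .$$
By (2), after $j\rho$ or more steps the law of the vertex is within $2^{-j}$ of $\pi$ in total variation. The time-reversed stationary walk also satisfies (2), and has the same $\alpha$.

If the samples $p(k)$ are independent and uniform on a finite set $\mathbb P_0$ with at least two points, we speak of *uniform scheduling*. Then $N=|\mathbb P_0|^{r+1}$, and we can take $\rho=r$ and $H=(r+1)N\le N\log_2N$.

### B. Representations

A *system*, or *model*, $\Sigma$ of order $n$ is a family $(A_e,B_e,C_e,D_e)_{e\in\mathcal E}$. By polynomial interpolation, every such family comes from a meromorphic representation (1). Along a path $\sigma=e_1\cdots e_L$, write
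$$
\begin{aligned}
x(L+1)&=\Phi(\sigma)x(1)+\mathscr R(\sigma)\,\mathrm{vec}(u),\\
\mathrm{vec}(y)&=\mathscr O(\sigma)x(1)+\mathcal T(\sigma)\,\mathrm{vec}(u).
\end{aligned}
$$
The behaviour $\mathfrak B_\sigma$ is the set of all such pairs $(u,y)$. The matrix $\mathcal T(\sigma)$ holds the impulse response coefficients, and contains $\mathcal T(\sigma')$ as a diagonal block for each subpath $\sigma'$. Two systems *disagree on* $\sigma$ if $\mathcal T(\sigma)\neq\mathcal T'(\sigma)$.

For systems $\Sigma,\Sigma'$ of the same order and invertible matrices $(Q_v)_{v\in\mathcal V}$, consider the relations
$$
Q_{e^+}A_e=A'_eQ_{e^-},\quad Q_{e^+}B_e=B'_e,\quad C_e=C'_eQ_{e^-},\quad D_e=D'_e. \tag{3}
$$
Let $\mathrm{dist}(\Sigma,\Sigma')$ be the least number of edges at which (3) fails, over all choices of $(Q_v)$. The systems are *isomorphic* if this number is zero. Isomorphic systems have the same $\mathfrak B_\sigma$ and $\mathcal T(\sigma)$ for every path.

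### C. Notions of minimality, regularity and lag

**Definition 1 (Minimality).** $\Sigma$ is *observable* if, for each $v$, the kernels of $\mathscr O(\sigma)$ over all paths from $v$ intersect in $\{0\}$. It is *reachable* if, for each $v$, the images of $\mathscr R(\sigma)$ over all paths into $v$ span $\mathbb R^n$. It is *minimal* if both hold.

**Definition 2 (Regularity).** $\Sigma$ is *regular* if
$$\operatorname{rank}[A_e\ \ B_e]=\operatorname{rank}\mathrm{col}(A_e,C_e)=n\quad\text{for all }e.$$

This is the Hautus test at the eigenvalue zero only. It holds for all minimal LTI systems. It also holds whenever every $A_e$ is invertible, as for exact discretisations of linear differential equations. A regular minimal system need not be minimal for any frozen scheduling value.

A *random future* of $v$ is a walk started at $v$. A *random past* of $v$ is a stationary walk conditioned to end at $v$.

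**Definition 3 (Lag).** $\Sigma$ has *lag at most* $\ell\ge1$ if, for each $v$, a random future $\sigma^+$ and a random past $\sigma^-$ of length $\ell$ satisfy
$$\mathbf P(\operatorname{rank}\mathscr O(\sigma^+)=n)\ge0.9,\qquad \mathbf P(\operatorname{rank}\mathscr R(\sigma^-)=n)\ge0.9 .$$

This is a probabilistic version of the observability and reachability indices. The property is preserved when $\ell$ increases, and it implies minimality.

### D. Informativity and spanning

A model *explains* the data if it generates $\tilde y$ from $(\tilde u,\tilde p)$ and some initial state.

**Definition 4 (Informativity).** The experiment $(\tilde u,\tilde p)$ is *informative* for a system $\Sigma$ of order $n$ if, for every initial state of $\Sigma$, each model of order at most $n$ that explains the data is isomorphic to $\Sigma$.

Given vectors $x(1),\dots,x(T+1)$, let $X_e,X_e^+,U_e,Y_e$ have as columns $x(k),x(k+1),\tilde u(k),\tilde y(k)$ for the times $k$ with $\tilde z(k)=e$. Call $x$ a *state sequence* of the data if
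$$\operatorname{rank}\mathrm{col}(X_e,U_e,X_e^+,Y_e)=\operatorname{rank}\mathrm{col}(X_e,U_e)\quad\text{for all }e.\tag{4}$$
This holds exactly when some model explains the data with state trajectory $x$.

**Lemma 1 (Spanning).** *Let the experiment be informative for a reachable system $\Sigma$ of order $n$. Then the least dimension of a state sequence is $n$. For any state sequence of this dimension, every $\mathrm{col}(X_e,U_e)$ has full row rank. Moreover, for every path $\sigma=e_1\cdots e_L$, we have $(u,y)\in\mathfrak B_\sigma$ if and only if there are vectors $g_1,\dots,g_L$ with*
$$
\begin{bmatrix}u(k)\\y(k)\end{bmatrix}=\begin{bmatrix}U_{e_k}\\Y_{e_k}\end{bmatrix}g_k\ \ (k\le L),\qquad X^+_{e_k}g_k=X_{e_{k+1}}g_{k+1}\ \ (k<L).\tag{5}
$$

*Proof.* The first claim follows from Definition 4. Let $\Sigma'$ explain the data with the given state sequence. It is isomorphic to $\Sigma$, hence reachable.

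Suppose that a row $[\eta\ \ \zeta]$ annihilates $\mathrm{col}(X_e,U_e)$. Adding it to a row of $[C'_e\ \ D'_e]$ gives another model that explains the data, and which therefore has the same impulse response. Thus $\zeta=0$ and $\eta\mathscr R'(\sigma)=0$ for all paths into $e^-$. Reachability gives $\eta=0$.

The columns of $\mathrm{col}(X_e,U_e,X_e^+,Y_e)$ therefore span all one-step transitions of $\Sigma'$ at $e$. Equation (5) joins such transitions into a trajectory. ∎

**Remark 1.** The same perturbation applies to any finite record of (1), since a polynomial can vanish at all recorded windows but one. Under unrestricted dependence, the data cannot fix the system at a window visited fewer than $n+n_u$ times. An exact result with finite data and no dependency class must therefore concern a finite set of windows.

## IV. Main results

We first bound the lag of regular minimal systems, and then show that the lag controls the length of the experiment.

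### A. The lag of a regular system

**Lemma 2 (Time to reveal a subspace).** *Let $(A_k,C_k)$, $k\ge1$, be independent and identically distributed with countably many values, where $A_k\in\mathbb R^{n\times n}$ is invertible and $C_k$ has $n$ columns. Suppose that*
$$\mathbf P(A_1W\ne W\ \text{ or }\ C_1W\ne0)\ge a>0\tag{6}$$
*for every nonzero subspace $W$. Put $K_0=\mathbb R^n$ and $K_t=\bigcap_{k\le t}\ker(C_kA_{k-1}\cdots A_1)$. Then, for every subspace $W$,*
$$\sum_{t\ge0}\mathbf E\dim(W\cap K_t)\le\frac{n(n+1)}{2a}\dim W.\tag{7}$$

For a line $W$, the left side is the mean time until the first nonzero output. Section V-C shows that equality can hold.

*Proof.* Fix $M\ge1$ and let $h(W)=\sum_{t<M}\mathbf E\dim(W\cap K_t)$. Since $(U\cap K)+(W\cap K)\subseteq(U+W)\cap K$, the dimension formula gives
$$h(U)+h(W)\le h(U+W)+h(U\cap W).\tag{8}$$
Let $W_1=A_1(W\cap\ker C_1)$. The matrix $A_1$ maps $W\cap K_{t+1}$ bijectively onto $W_1\cap K'_t$, where $K'_t$ is formed from the pairs with $k\ge2$. By independence,
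$$h(W)\le\dim W+\mathbf E\,h(W_1).\tag{9}$$

The function $\dim(W\cap K)$ is bounded and upper semicontinuous in $W$ on each Grassmannian. By Fatou's lemma, so is $h$. It therefore has a maximum $m_j$ over subspaces of dimension $j$. Define
$$F(\lambda)=\max_{0\le j\le n}(m_j-\lambda j),\qquad\lambda^*=\max_{j\ge1}m_j/j .$$
The convex function $F$ is positive on $[0,\lambda^*)$. Hence $[0,\lambda^*]$ splits into intervals on which $F$ is affine, with distinct slopes in $\{-1,\dots,-n\}$.

Take such an interval $[\lambda_0,\lambda_1]$, with slope $-j$, and choose $W$ of dimension $j$ with $h(W)=m_j$. Then $W$ maximises $h(\cdot)-\lambda\dim(\cdot)$ at both endpoints. Let $U\ne W$ have dimension at most $j$, and put $i=j-\dim(U\cap W)\ge1$. Then $\dim(U+W)\le j+i$, so maximality gives
$$h(U\cap W)\le h(W)-\lambda_1i,\qquad h(U+W)\le h(W)+\lambda_0i .$$
By (8), $h(U)\le h(W)-(\lambda_1-\lambda_0)$.

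Now $\dim W_1\le j$, and (6) says that $W_1\ne W$ with probability at least $a$. Thus (9) yields
$$h(W)\le j+h(W)-a(\lambda_1-\lambda_0).$$
The interval with slope $-j$ therefore has length at most $j/a$. Summing over $j$ gives $\lambda^*\le n(n+1)/(2a)$. Letting $M\to\infty$ proves (7). ∎

With dynamic dependence, consecutive matrices are not independent. The next proof recovers independence by cutting the walk into suitable blocks.

**Theorem 1 (Polynomial lag).** *Under Assumption 1, every regular minimal system of order $n$ has lag at most*
$$\big\lfloor320\,H\,n(n+1)\lceil\log_2(20n)\rceil\big\rfloor .$$

*Proof.* We begin with observability from a fixed vertex $o$.

*Step 1: reduction to invertible matrices.* By regularity, $A_e$ is injective on $\ker C_e$. Replace it by an invertible matrix that agrees with it on $\ker C_e$. This changes none of the kernels $\ker\mathscr O(\sigma)$.

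*Step 2: independent blocks.* From any vertex, step $\rho+1$ of the walk is a given edge with probability at least $\alpha/2$. So the mean time to traverse a given edge is at most $2H$.

Split the walk into excursions from $o$. Let $m$ be their mean length, and let $\theta_e$ be the probability that an excursion contains $e$. By Wald's identity, $m/\theta_e$ is the mean time to traverse $e$ and then be back at $o$. Hence $\theta_e\ge m/(4H)$.

Choose $\beta$ with $\beta/(1-\beta)=m/(4H)$. At the start of a block, and at each return to $o$, end the block with probability $\beta$, using an independent coin. The blocks, which may be empty, are independent and identically distributed with mean length $4H$. A block misses $e$ with probability
$$\sum_{j\ge0}\beta(1-\beta)^j(1-\theta_e)^j=\frac{\beta}{\beta+(1-\beta)\theta_e}\le\frac12.\tag{10}$$

*Step 3: the pairs $(\Phi,\mathscr O)$ of the blocks satisfy (6) with $a=1/4$.* Fix $W\ne0$. Call a block *silent* if $\Phi W=W$ and $\mathscr OW=0$.

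Let $\Phi_v$ be the transition matrix of the remainder of a block from vertex $v$, before any coin is tossed there. Its law depends only on $v$. Let $W_v$ be a most probable value of $\Phi_v^{-1}W$. Every other value has probability at most $1/2$. The spaces $W_v$ are nonzero, so observability provides an edge $e$ with
$$A_eW_{e^-}\ne W_{e^+}\quad\text{or}\quad C_eW_{e^-}\ne0 .$$

Follow the image of $W$ through a block. Stop at the first time, possibly time zero, at which it has produced a nonzero output or differs from the space $W_v$ of the current vertex. If the block contains $e$, we stop within the block. By (10), this has probability at least $1/2$.

After a nonzero output, the block is not silent. After stopping at $v$ with image $U\ne W_v$, it can be silent only if $\Phi_v^{-1}W=U$. By the strong Markov property, this has conditional probability at most $1/2$. So a block fails to be silent with probability at least $1/4$.

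*Step 4: full rank.* Apply Lemma 2 to the blocks, and put $j=4n(n+1)$. The terms in (7) are nonincreasing, so $\mathbf E\dim(W\cap K_j)\le\frac12\dim W$ for all $W$. Apply this to each successive group of $j$ blocks, taking for $W$ the current image of the remaining kernel. This gives $\mathbf E\dim K_{ij}\le2^{-i}n$.

After $J=j\lceil\log_2(20n)\rceil$ blocks, the kernel is thus nonzero with probability at most $1/20$. By Markov's inequality, these blocks take more than $80HJ$ steps with probability at most $1/20$. This proves the bound for $\mathscr O$.

*Step 5: reachability.* Up to the order of its rows, $\mathscr R(\sigma)^\top$ is the observability matrix of $(A_e^\top,B_e^\top)$ along the reversed path. Apply Steps 1–4 to this family and the reversed walk. ∎

### B. Fundamental Lemma under random scheduling

*1) From agreement on paths to isomorphism:* If two systems agree on a path, the change of state basis between them can be computed from the past alone, and also from the future alone. Given the current vertex, past and future are independent. This forces the change of basis to be essentially fixed.

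**Lemma 3 (Local agreement).** *Let Assumption 1 hold, let $\Sigma$ have order $n$ and lag at most $\ell$, and let $\Sigma'$ be any model of order $n$. There is a set $S\subseteq\mathcal E$ with $|S|\ge\mathrm{dist}(\Sigma,\Sigma')$ such that the stationary walk satisfies*
$$\mathbf P(e_0\in S\text{ and the systems disagree on }e_{-\ell}\cdots e_\ell)\ge\mu(S)/30.\tag{11}$$

*Proof.* All pasts $\sigma^-$ and futures $\sigma^+$ below have length $\ell$. Call a vertex $v$ *bad* if the systems disagree on $\sigma^-\sigma^+$ with probability greater than $0.1$, for an independent random past and future of $v$. Call an edge $e$ *bad* if the same holds for $\sigma^-e\,\sigma^+$, with a random past of $e^-$ and a random future of $e^+$.

Let $S_1$ be the set of bad edges. Let $S_2$ and $S_3$ be the sets of edges with a bad initial vertex and a bad final vertex, respectively. Put $S=S_1\cup S_2\cup S_3$. Disagreement on a subpath implies disagreement on the path. So the probability in (11) is at least $0.1\max_i\mu(S_i)\ge\mu(S)/30$.

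It remains to find $(Q_v)$ such that (3) holds outside $S$. Put $Q_v=I$ for bad $v$. If $v$ is not bad, then with probability at least $0.7$,
$$\mathscr O(\sigma^+)\mathscr R(\sigma^-)=\mathscr O'(\sigma^+)\mathscr R'(\sigma^-)$$
and this matrix has rank $n$. Two rank factorisations of one matrix differ by an invertible $Q$, so
$$\mathscr R'(\sigma^-)=Q\mathscr R(\sigma^-),\qquad\mathscr O'(\sigma^+)Q=\mathscr O(\sigma^+).\tag{12}$$

Let $f(\sigma^-)$ be the unique invertible solution of the first equation, defined when $\mathscr R(\sigma^-)$ has rank $n$ and such a solution exists. Define $g(\sigma^+)$ from the second equation in the same way. With probability at least $0.7$, both are defined and equal. By independence,
$$\textstyle\sum_Q\mathbf P(f=Q)\,\mathbf P(g=Q)\ge0.7 .$$
So each of $f$ and $g$ takes some value with probability at least $0.7$. Three events of probability at least $0.7$ intersect, so these two values coincide. Call the common value $Q_v$.

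Let $e\notin S$. With probability at least $1-0.3-0.3-0.1>0$, we have $f(\sigma^-)=Q_{e^-}$, $g(\sigma^+)=Q_{e^+}$, and agreement on $\sigma^-e\,\sigma^+$. Fix such paths. The block of $\mathcal T$ that maps the inputs on $\sigma^-e$ to the outputs on $e\,\sigma^+$ is
$$\begin{bmatrix}I&0\\0&\mathscr O(\sigma^+)\end{bmatrix}\begin{bmatrix}C_e&D_e\\A_e&B_e\end{bmatrix}\begin{bmatrix}\mathscr R(\sigma^-)&0\\0&I\end{bmatrix}.$$
It equals the corresponding block for $\Sigma'$. Substituting (12) and cancelling the full-rank outer factors gives (3) at $e$. ∎

*2) Rejecting one model:* A model that is wrong on many windows is rejected sooner than one that is wrong on few. Put $\kappa=1/14400$.

**Lemma 4 (Rejection time).** *In the setting of Lemma 3, suppose that $\mathrm{dist}(\Sigma,\Sigma')\ge s\ge1$, and put*
$$b_s=2\ell+\lceil2H/s\rceil .$$
*From any vertex and any two states, the outputs of the systems differ within $b_s$ steps with probability at least $\kappa$.*

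*Proof.* Take $S$ from Lemma 3. Put $M=\lceil1/\mu(S)\rceil\le2/(\alpha s)$ and $\omega=M\mu(S)\ge1$. In a stationary walk, mark $M$ times spaced $\rho+1$ apart. Let $Y$ count the marked times at which the edge lies in $S$. Let $X\le Y$ count those at which, in addition, the systems disagree on the path of length $2\ell+1$ centred there.

By (11), $\mathbf EX\ge\omega/30$. Given the edge at one marked time, the edge $j$ marks later lies in $S$ with probability at most $\mu(S)+2^{-j}$. Therefore
$$\mathbf EX^2\le\mathbf EY^2\le3\omega+\omega^2\le4\omega^2 .$$
The Cauchy–Schwarz inequality gives $\mathbf P(X>0)\ge1/3600$.

By (2), after $\rho$ steps from any vertex, the law of the remaining walk dominates half the stationary law. Hence the systems disagree on the first $2\ell+M(\rho+1)\le b_s$ steps with probability at least $1/7200$.

Given such a path, some entry of the output difference is a nonconstant affine function of the independent input signs. It is nonzero with probability at least $1/2$. ∎

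*3) Rejecting a continuum of models:* We use Bézout's inequality in the following form [19]. Let $Z\subseteq\mathbb C^\nu$ be an irreducible variety, and let $f$ be a polynomial that does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{f=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $\deg f\cdot\deg Z$.

**Lemma 5 (Uniform rejection).** *Let $\Theta\subseteq\mathbb R^\nu$. Let $f_1,\dots,f_T$ be polynomial maps of degree at most $T+1$, where $f_k$ is determined by the first $k$ steps of the experiment. Suppose that, for each $\theta\in\Theta$ and each history up to a time $t\le T-b$, one of $f_{t+1}(\theta),\dots,f_{t+b}(\theta)$ is nonzero with conditional probability at least $\kappa$. Then*
$$\mathbf P\big(\exists\,\theta\in\Theta:\ f_1(\theta)=\dots=f_T(\theta)=0\big)\le(2T+2)^\nu e^{-\kappa\lfloor T/b\rfloor/2}.$$

*Proof.* Call $\theta\in\Theta$ a *survivor* while all maps seen so far vanish at it. We maintain a finite list of irreducible varieties that covers the survivors, starting with $\mathbb C^\nu$. Varieties without a survivor are discarded. Give $Z$ the weight $\deg Z\cdot(2T+2)^{\dim Z}$.

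At the start of each stretch of $b$ steps, choose a survivor $\theta_Z$ in each listed $Z$. Suppose that an entry $f$ of one of the next $b$ maps is nonzero at $\theta_Z$. Then replace $Z$ by the components of $Z\cap\{f=0\}$, using one such $f$. All remaining survivors stay covered. By Bézout's inequality, these components together have at most half the weight of $Z$.

Each $Z$ is replaced with conditional probability at least $\kappa$. So each stretch multiplies the expected total weight by at most $1-\kappa/2$. The initial weight is at most $(2T+2)^\nu$, and the weight is at least one while a survivor exists. Markov's inequality gives the claim. ∎

*4) The Fundamental Lemma:* We can now solve the problem of Section II.

**Theorem 2 (LPV Fundamental Lemma under random scheduling).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and put $d=(n+n_u)(n+n_y)$. There is an absolute constant $c$ with the following properties.*

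*(a) Let $\Sigma$ have order $n$ and lag at most $\ell$. If*
$$T\ge c\,(N\ell+H)\big(d\log(2T+2)+\log(1/\delta)\big),\tag{13}$$
*then the experiment is informative for $\Sigma$ with probability at least $1-\delta$.*

*(b) If*
$$T\ge c\,(\ell+H)\big(Nd\log(2T+2)+\log(1/\delta)\big),\tag{14}$$
*then, with probability at least $1-\delta$, the experiment is informative simultaneously for all systems of order at most $n$ and lag at most $\ell$.*

*In both cases, on this event, (5) represents the behaviour along every path of every length.*

*Proof.* Take $c=36/\kappa$. A competing model of smaller order can be padded with zero rows and columns to the order of $\Sigma$. The padded model is not minimal, so it is not isomorphic to $\Sigma$. It thus suffices to reject non-isomorphic models of the same order.

Let $f_k$ be the difference of the two outputs at time $k$. It is a polynomial of degree at most $k+1$ in the system matrices and the two initial states. Each edge carries $d$ matrix entries, and $d\ge2n+2$.

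(a) Suppose that $\Sigma'$ explains the data and $\mathrm{dist}(\Sigma,\Sigma')=s\ge1$. After a change of state bases, it coincides with $\Sigma$ outside a set $S$ of $s$ edges.

Fix $S$. The free parameters are the matrices of $\Sigma'$ on $S$ and the two initial states. Their number is $sd+2n\le s(2d-2)$. Let $\Theta$ consist of the parameter values at distance $s$ from $\Sigma$. By Lemma 4, Lemma 5 applies with $b=b_s$.

Since $sb_s\le3(N\ell+H)\le T$, we have
$$\lfloor T/b_s\rfloor\ge\frac{sT}{6(N\ell+H)} .$$
There are at most $N^s$ sets of size $s$. The failure probability is therefore at most
$$\sum_{s=1}^N\left[N(2T+2)^{2d-2}\exp\Big(-\frac{\kappa T}{12(N\ell+H)}\Big)\right]^s .$$
By (13) and $N\le T$, the bracket is at most $\delta/2$. So the sum is at most $\delta$.

(b) Fix an order $n'\le n$. Now both systems and both initial states are parameters, and their number is at most $2Nd+2n\le3Nd-2$. Let $\Theta$ consist of the values for which $\Sigma$ has lag at most $\ell$ and $\Sigma'$ is not isomorphic to it. Lemmas 4 and 5 apply with $b=b_1\le3(\ell+H)$. Summing over $n'$, the failure probability is at most
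$$n(2T+2)^{3Nd-2}\exp\Big(-\frac{\kappa T}{12(\ell+H)}\Big).$$
By (14) and $n\le T$, this is at most $\delta$.

The last statement is Lemma 1. ∎

**Corollary 1 (Experiment length).** *Let Assumption 1 hold with uniform scheduling, and fix $n_u,n_y,\delta$.*

*(i) For Lebesgue-almost every system of order $n$, an experiment of length $\tilde O(Nn^3)$ is informative with probability at least $1-\delta$.*

*(ii) With probability at least $1-\delta$, one experiment of length $\tilde O(N^2n^4)$ is informative for all regular minimal systems of order at most $n$.*

*Proof.* There are finitely many paths of length $n$. For each, rank deficiency of $\mathscr O$ or $\mathscr R$ is a proper algebraic condition, because a minimal LTI system has full rank. So almost every system has lag at most $n$, and (i) follows from (13). For (ii), insert Theorem 1 into (14). In both cases, use $H\le N\log_2N$. ∎

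**Remark 2.** For large $n$, such an experiment contains only an exponentially small fraction of the scheduling patterns of length $n$. It still determines the behaviour for all of them.

### C. Lower bounds

The following bounds hold for arbitrary experiments on the graph, including designed ones with real inputs.

**Theorem 3 (Necessary length).**

*(i) An experiment that is informative for a reachable system of order $n$ has $T\ge N(n+n_u)$.*

*(ii) Let $n\ge2$. An experiment that is informative for all regular minimal systems of order at most $n$ has*
$$T\ge N(N-|\mathcal V|)\lfloor n/2\rfloor^2 .$$
*On the graph of uniform scheduling, this is at least $\frac12N^2\lfloor n/2\rfloor^2$.*

*(iii) Let $r=0$ and $N\ge2$. An experiment that is informative for all minimal systems of order $n$, regular or not, has $T\ge N^{n+1}$. Under uniform scheduling, there is a minimal system of order $n$ for which the experiment is informative with probability at most $T/N^{n+1}$.*

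*Proof.* Part (i) is the rank statement of Lemma 1. For (ii) and (iii) we use only the first input and the first output. In each case we find a minimal system with nonzero impulse response and $\tilde y=0$. The model with all matrices zero then explains the data.

(ii) Let $e_*$ be an edge that occurs at most $T/N$ times, and put $j=\lfloor n/2\rfloor$. Let $J$ be the cyclic shift on $\mathbb R^j$, and let $b$ be the first unit vector. For matrices $M_e\in\mathbb R^{j\times j}$, define
$$A_e=\begin{bmatrix}J&0\\M_e&J\end{bmatrix},\qquad B_e=\begin{bmatrix}b\\0\end{bmatrix},\qquad D_e=0,$$
with $C_{e_*}=[0\ \ b^\top]$ and $C_e=0$ otherwise. From the zero state, $\tilde y=0$ imposes at most $T/N$ homogeneous linear equations on $(M_e)$. Their solution space has dimension at least $Nj^2-T/N$.

We show that the families with zero impulse response lie in a space of dimension at most $|\mathcal V|j^2$. For such a family, let $\mathcal X_v$ be the span of the images of $\mathscr R(\sigma)$ over paths into $v$. Then $A_e\mathcal X_{e^-}\subseteq\mathcal X_{e^+}$ and $C_e\mathcal X_{e^-}=0$. Each $\mathcal X_v$ projects onto the first block.

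The spaces $\mathcal Y_v=\{\xi:(0,\xi)\in\mathcal X_v\}$ satisfy $J\mathcal Y_{e^-}\subseteq\mathcal Y_{e^+}$. By (2), there are closed paths of every length $i\ge\rho$ at $v=e_*^-$. Hence $b^\top J^i\mathcal Y_v=0$ for all $i\ge\rho$, and so $\mathcal Y_v=0$. By strong connectivity, this holds at every vertex. Each $\mathcal X_v$ is therefore the graph of a matrix $Z_v$, and invariance gives
$$M_e=Z_{e^+}J-JZ_{e^-}.$$
This proves the dimension bound.

If $T<N(N-|\mathcal V|)j^2$, some solution thus has a nonzero impulse response. Restrict this system to its reachable spaces and factor out its unobservable spaces. Both families are invariant. They have constant dimension because the $A_e$ are invertible and the graph is strongly connected. The result is minimal, has invertible state matrices and order between $1$ and $n$, and has the same zero-state response.

(iii) For a word $q_0\cdots q_n$ of scheduling values, consider
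$$
\begin{aligned}
x_1(k+1)&=\mathbf 1_{\{p(k)=q_0\}}u(k),\\
x_{i+1}(k+1)&=\mathbf 1_{\{p(k)=q_i\}}x_i(k)\qquad(1\le i<n),\\
y(k)&=\mathbf 1_{\{p(k)=q_n\}}x_n(k).
\end{aligned}
$$
The word $q_0\cdots q_{i-1}$ reaches the $i$th unit vector, and $q_i\cdots q_n$ reads the $i$th coordinate. So the system is minimal. From the zero state, its output vanishes unless the whole word occurs. A sequence of length $T<N^{n+1}$ omits some word. A uniform random sequence contains a given word with probability at most $T/N^{n+1}$. ∎

For fixed $n\ge2$ and up to logarithms, the necessary and sufficient length under uniform scheduling is thus linear in $N$ for one generic system, and quadratic in $N$ for all regular minimal systems at once.

## V. Fundamental Lemma under structured dependence

### A. Affine and rational dependence

If a dependency class is known, the same experiment determines the system on the whole of $\mathbb P$.

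**Corollary 2 (Extension to all scheduling values).** *Let $\Sigma$ and $\Sigma'$ be of the form (1). Suppose that the experiment is informative for $\Sigma$, and that $\Sigma'$ has no larger order and explains the data.*

*(i) Suppose that $r=0$, both systems are affine in $p$, and $\mathcal E$ contains $n_p+1$ affinely independent points. Then the systems have the same behaviour for every scheduling signal in $\mathbb P$.*

*(ii) Suppose that $\mathcal E=\mathbb P_0^{r+1}$. Let the matrices of each system be rational, with a common denominator that is nonzero on $\mathcal E$. Let the numerators and denominators have degree at most $\gamma$ in each scheduling sample. If no nonzero polynomial of degree at most $2\gamma(r+1)$ vanishes on $\mathbb P_0$, then all impulse response coefficients of the two systems agree as rational functions.*

*Proof.* (i) There is one vertex, so (3) holds with one matrix $Q$. These identities are affine in $p$, and therefore extend to $\mathbb P$.

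(ii) An impulse response coefficient is a product of system matrices, and each sample occurs in at most $r+1$ factors. After clearing denominators, the difference of two such coefficients has degree at most $2\gamma(r+1)$ in each sample. It vanishes when all samples lie in $\mathbb P_0$. Applying the hypothesis to one sample at a time shows that it vanishes identically. ∎

In particular, fix $n_u$ and $n_y$, and use uniform scheduling on $n_p+1$ affinely independent points. With high probability, one input-output experiment of length $\tilde O(n_p^2n^4)$ then determines every affine LPV state-space system of order at most $n$ that is regular and minimal on these points.

### B. The link with structural minimality

The hypothesis on the system in [3] is structural: the $n$-step observability and reachability matrices have full rank as meromorphic functions. For static dependence, this already gives a short lag.

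**Proposition 1.** *Let $r=0$, let $\mathbb P$ be open and connected, and let (1) be meromorphic, structurally observable and structurally reachable. If $N\ge5n^2$, then for almost every choice of $N$ points in $\mathbb P$, the system has lag at most $n$ under uniform scheduling on these points.*

*Proof.* Each of the two matrices has an $n\times n$ minor that is a nonzero meromorphic function of $n$ samples. For almost every choice of points, the system matrices are defined there, and both minors are nonzero at all $n$-tuples of distinct points. A random $n$-tuple has a repetition with probability at most $n(n-1)/(2N)\le0.1$. ∎

In this case, for fixed $n_u$, $n_y$ and $\delta$, Theorem 2(a) gives length $\tilde O(Nn^3)$. It needs no regularity, orthogonality assumption or dependency class.

### C. Example

Let $r=0$, with uniform scheduling on $\{0,\dots,N-1\}$, so that $H=N$. For $i\in\{0,1\}$, let $A_i$ exchange coordinates $j$ and $j+1$ for all $1\le j<n$ with $j\equiv i\pmod 2$. Let $C_i$ read coordinate $n$ if $i\equiv n\pmod2$, and let $C_i=0$ otherwise. For $i\ge2$, put $A_i=I$ and $C_i=0$. Let every $B_i$ be the first unit vector, and every $D_i$ zero.

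The permutations act transitively, so the system is regular and minimal, and (6) holds with $a=1/N$.

Under zero input, a unit vector at position $j$ moves to each neighbouring position with probability $a$. At position $n$, the move to the right is replaced by a nonzero output. The mean time $t_j$ to get from position $j$ to the next satisfies $at_j=1+at_{j-1}$, with $t_0=0$. Thus $t_j=j/a$, and the first unit vector is revealed after mean time
$$\sum_{j=1}^n\frac ja=\frac{n(n+1)}{2a}.$$
So (7) holds with equality for every $n$ and every $N\ge2$.

Since the $A_i$ are invertible, a lag of at most $\ell$ bounds this mean time by $\ell/0.9$. Hence $\ell\ge0.45\,Hn(n+1)$, and Theorem 1 is tight up to a factor $O(\log n)$.

## VI. Conclusions and future work

Under a random binary input and an independent finite-valued ergodic Markov scheduling, one noise-free trajectory of length polynomial in the order determines a regular minimal LPV system with high probability. This holds for arbitrary unknown dependence on a window of known length, without state measurements and without design of the scheduling. For uniform scheduling, the dependence on the number of windows is optimal up to logarithms.

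Three questions remain open. The exponents of $n$ in Corollary 1 and Theorem 3 do not match. The representation (5) is linear once a state sequence is known, but (4) is a nonconvex problem, for which we give no efficient algorithm. Finally, we give no bound for noisy data. Such a bound must involve a quantitative form of regularity, because the systems in Theorem 3(iii) are limits of regular ones.
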